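# Exact separation rates of two-sample tests based on $L_p$ norms of kernel density estimators

Claude

*Autonomous unpublished manuscript*

We determine the separation rates of two-sample tests based on the $L_p$ $(1\le p<\infty)$ distance between kernel density estimators. The kernel is non-negative and compactly supported, and the bandwidth is non-random with $h\to0$ and $nh\to\infty$. The densities on the real line are bounded, have second derivatives bounded in $L_p$ and, for $p<2$, satisfy a uniform form of $\int f^{p/2}<\infty$. The critical value may be any function of the pooled sample, with or without a weighted bootstrap quantile added to it. If the ratio of the sample sizes tends to a positive finite limit other than 1, such a test can attain the minimax rate in $L_p$ if and only if $p=2$ or $p\ge(5+\sqrt{17})/4$. For $p<2$ its best rate is $n^{-2/5}$, whereas the minimax rate is $n^{-4/9}$. For $p<2$ and equal sample sizes, the best rate with a pooled critical value is $n^{-(8-2p)/(19-5p)}$. Discarding observations therefore improves the rate by a power of $n$.

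**Keywords:** Kernel, density, weighted bootstrap, permutation test, separation rate, lower bound.

**Mathematics Subject Classification:** 62G07; 62G09; 62G10

## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent iid samples from densities $f_1$ and $f_2$ on $\mathbb R$, with kernel estimators
$$f_{1,n}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big),\qquad f_{2,m}(t)=\frac1{mh}\sum_{j=1}^mK\Big(\frac{t-Y_j}h\Big).$$
A natural statistic for testing $H_0:f_1=f_2$ is
$$I_{m,n}(p)=\int|f_{1,n}(t)-f_{2,m}(t)|^p\,dt,\qquad1\le p<\infty. \tag{1}$$

Central limit theorems for its one-sample version are due to Csörgő and Horváth (1988), Horváth (1991) and Giné, Mason and Zaitsev (2003). Anderson, Hall and Titterington (1994) treat two samples with $p=2$. Mojirsheibani and Pouliot (2017) treat every $p$, general integrating measures and any positive finite limit of $m/n$, and they propose a weighted bootstrap for the null distribution. Their theorems concern $H_0$. They leave open how much power a good choice of the weights, the kernel and the bandwidth can give.

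Optimal separation rates go back to Ingster (1987); see also Ingster and Suslina (2003). For two samples on a cube, quadratic statistics attain the optimal $L_2$ rate (Arias-Castro, Pelletier and Saligrama (2018)), and their permutation versions do so for unequal sample sizes without discarding data (Kim, Balakrishnan and Wasserman (2022)). Chhor and Carpentier (2021) study the effect of tails in the one-sample problem. For discrete distributions and equal sample sizes, a statistic built from $\ell_1$ distances is optimal (Diakonikolas et al. (2021), Canonne and Sun (2022)).

The closest negative results that we know concern other statistics. Gerber et al. (2023) show that an energy distance test is suboptimal. Chen, Chen and Su (2018) observe that unequal sample sizes reduce the power of edge-count tests, and Bhattacharya (2020) finds direction-dependent detection thresholds for nearest neighbour tests.

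The goal of this paper is to find the best separation rate that (1) can achieve over a class of twice differentiable densities, for every $p$. Our lower bounds hold for every critical value computed from the pooled sample. When $m/n$ has a limit other than 1, they also hold for the weighted bootstrap, for every weight distribution with finite moments. The permutation test gives matching upper bounds. The answer depends on whether the samples are balanced, and in the unbalanced case it is discontinuous at $p=2$.

## 2 Main results

### 2.1 *Background*

Throughout, $\alpha\in(0,1)$ is fixed, $n\to\infty$ and $m/n\to\rho\in(0,\infty)$. Put
$$N=m+n,\quad a=m/N,\quad b=n/N,\quad \bar f=bf_1+af_2,\quad \Delta=f_1-f_2 .$$
We use the following conditions.

**Condition $(\mathcal K)$.** The kernel $K$ is a probability density of bounded variation that vanishes outside $[-1,1]$, and $\int yK(y)dy=0$. The bandwidth is non-random, $h\to0$ and $nh\to\infty$.

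**Condition $(\mathcal F)$.** The densities belong to the class $\mathcal F_p$ of all densities $f$ with locally absolutely continuous derivative such that
$$\|f\|_\infty\le L,\qquad\|f''\|_p\le L,\qquad\text{and, if }p<2,\quad\int\sup_{|y|\le1}f^{p/2}(t+y)\,dt\le L .$$
Here $L$ is fixed and exceeds a constant that depends only on $p$.

**Condition $(\mathcal M)$.** The weights $\delta_i,\delta_j'$ are iid and independent of the data. Their law is fixed and has variance 1 and finite moments of all orders.

The last requirement in $(\mathcal F)$ is a uniform form of $\int f^{p/2}<\infty$, which is what makes the centring constant in the central limit theorem for (1) finite.

Let $\mathcal A(\varepsilon)$ be the set of pairs in $\mathcal F_p$ with $\|f_1-f_2\|_p\ge\varepsilon$. A sequence of tests *attains the exponent $r$* if it has level $\alpha$ on $\mathcal F_p$ and its minimal power over $\mathcal A(\varepsilon_n)$ tends to 1 whenever $n^r\varepsilon_n\to\infty$. Define
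$$r_0(p)=\frac49\quad(p\le2),\qquad r_0(p)=\frac{2p}{5p-1}\quad(p\ge2).$$

**Theorem 1** *Suppose that $(\mathcal F)$ holds. Some sequence of tests attains $r_0(p)$. If $n^{r_0(p)}\varepsilon_n\to0$, every sequence of level $\alpha$ tests has minimal power at most $\alpha+o(1)$ over $\mathcal A(\varepsilon_n)$.*

These are Ingster's exponents, and they serve as our benchmark. Since the supports are unbounded here, a proof is given in the Appendix.

### 2.2 *The rates of $L_p$ tests*

The weighted bootstrap statistic of Mojirsheibani and Pouliot (2017) for (1) is
$$\widehat I_{m,n}(p)=\int\Big|\frac1{nh}\sum_i(\delta_i-\bar\delta)K\Big(\frac{t-X_i}h\Big)-\frac1{mh}\sum_j(\delta_j'-\bar\delta')K\Big(\frac{t-Y_j}h\Big)\Big|^pdt ,$$
where $\bar\delta,\bar\delta'$ are the averages of the weights. We may assume $E\delta_1=0$. Let $\widehat q_{m,n}$ be the conditional $(1-\alpha)$-quantile of $\widehat I_{m,n}(p)$ given the data.

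A *pooled statistic* is any measurable function of the order statistics of the $N$ pooled observations and of independent random numbers. For $\kappa\in\{0,1\}$, an *$L_p$ test of type $\kappa$* rejects when
$$I_{m,n}(p)>\kappa\,\widehat q_{m,n}+Q_{m,n}, \tag{2}$$
where $Q_{m,n}$ is a pooled statistic. It accepts when the opposite strict inequality holds, and ties may be broken in any way.

Type 0 includes the normal approximation with pooled estimates and every bootstrap from the pooled sample. It also includes the *permutation test*, which rejects when $I_{m,n}(p)$ exceeds the $(1-\alpha)$-quantile of its permutation distribution. Type 1 is the weighted bootstrap test with an arbitrary pooled correction.

Let $p^*=(5+\sqrt{17})/4=2.28\ldots$ and $\bar p=\max(p,4-p)$, and define
$$r_1(p)=\begin{cases}2/5,&1\le p<2,\\ (2p-2)/(3p-1),&2<p<p^*,\\ r_0(p),&p=2\text{ or }p\ge p^*,\end{cases}\qquad\quad r_2(p)=\frac{2\bar p}{5\bar p-1}.$$
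For $p>2$, $r_1(p)$ is the smaller of $(2p-2)/(3p-1)$ and $r_0(p)$. We always have $2/5\le r_1\le r_2\le r_0$, and $r_2=r_0$ exactly when $p\ge2$.

**Theorem 2** *Suppose that $(\mathcal K)$, $(\mathcal F)$ and $(\mathcal M)$ hold, $\rho\ne1$, $1\le p<p^*$ and $p\ne2$. Let $\kappa\in\{0,1\}$, $\eta>0$ and $n^{r_1(p)}\varepsilon_n\to0$. Then for large $n$ there are pairs $(f_1,f_2)\in\mathcal A(\varepsilon_n)$, with $\bar f\in\mathcal F_p$, such that every $L_p$ test of type $\kappa$ satisfies*
$$\limsup_{n\to\infty}\big\{P_{f_1,f_2}(\text{reject})-P_{\bar f,\bar f}(\text{reject})\big\}\le\eta. \tag{3}$$
*For $\kappa=0$, the power of the permutation test against these pairs tends to zero.*

**Theorem 3** *Suppose that $(\mathcal K)$ and $(\mathcal F)$ hold, $m=n$ and $1\le p<2$. Let $\eta>0$ and $n^{r_2(p)}\varepsilon_n\to0$. Then for large $n$ there are pairs in $\mathcal A(\varepsilon_n)$, with $\bar f\in\mathcal F_p$, such that (3) holds for every $L_p$ test of type 0.*

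Both bounds are sharp.

**Theorem 4** *Suppose that $(\mathcal K)$ and $(\mathcal F)$ hold and $1\le p<\infty$.*

*(i) The permutation test with $h=n^{-r_1(p)/2}$ attains $r_1(p)$.*

*(ii) Let $m=n$, and if $2<p<p^*$ let $K$ be the uniform density on $[-1,1]$. Then the permutation test with $h=n^{-r_2(p)/2}$ attains $r_2(p)$.*

Theorems 1–4 give the following.

**Corollary 1** *Under $(\mathcal K)$, $(\mathcal F)$ and $(\mathcal M)$, if $\rho\ne1$, the largest exponent attained by an $L_p$ test of either type is $r_1(p)$. It is the minimax exponent if and only if $p=2$ or $p\ge p^*$. If $m=n$, the largest exponent attained by an $L_p$ test of type 0, over all kernels and bandwidths, is $r_2(p)$.*

## 3 Examples

Some values of the exponents are as follows.

| | $p=1$ | $p=1.5$ | $p=2$ | $p=2.1$ | $p=3$ |
|---|---|---|---|---|---|
| all tests | 4/9 | 4/9 | 4/9 | 42/95 | 3/7 |
| $L_p$ tests of type 0, $m=n$ | 3/7 | 10/23 | 4/9 | 42/95 | 3/7 |
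| $L_p$ tests of either type, $\rho\ne1$ | 2/5 | 2/5 | 4/9 | 22/53 | 3/7 |

For instance, let $p=1$ and $m=2n$. No test of the form (2) improves on the rate $n^{-2/5}$, which one already gets by estimating both densities and using the triangle inequality. If half of the second sample is discarded, the permutation test attains $n^{-3/7}$.

**Remark A**

The mechanism is easiest to see for $p=1$ and $\kappa=0$. An observation with no neighbour within $2h$ contributes $1/n$ to (1) if it is an $X$, and $1/m$ if it is a $Y$. An alternative that assigns more of the isolated observations to the larger sample therefore *lowers* the statistic, and it can do so while barely changing the law of the pooled sample. Under $(\mathcal F)$, a fraction of order $(nh)^{-1/2}$ of the observations may be isolated, and this is the order of the whole statistic. Lemma 3 finds such an effect for all $p\le3$ other than 2, and shows that no weights remove it.

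**Remark B**

The densities in Theorems 2 and 3 are smooth and compactly supported, but their supports grow with $n$. The class $\mathcal F_p$ imposes no uniform moment bound, such as a uniform version of condition $\mathcal F(iv)$ of Mojirsheibani and Pouliot (2017), and our constructions use this freedom. We make no claim about data-driven bandwidths, other integrating measures, or tests of type 1 when $m=n$.

### PROOF OF THEOREM 2

We first introduce notation used in all the proofs. The letters $c,C$ denote positive constants that do not depend on $n$ or $t$. Put $\lambda=Nh$ and
$$S(t)=a\sum_iK\Big(\frac{t-X_i}h\Big)-b\sum_jK\Big(\frac{t-Y_j}h\Big),\qquad T=\|S\|_p^p=(ab\lambda)^pI_{m,n}(p).$$
Write $Q$ and $\widehat q$ for $Q_{m,n}$ and $\widehat q_{m,n}$ multiplied by $(ab\lambda)^p$. Let $S^*$ be $S$ with the factors $\delta_i-\bar\delta$ and $\delta_j'-\bar\delta'$ inserted. Let $S^\pi$ be $S$ computed after a uniformly random permutation of the pooled sample.

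Following Horváth (1991), we use Poisson versions. Let $\widetilde S$ be $S$ with independent Poisson numbers of terms, of means $n$ and $m$. Let $\widetilde S^*$ be $\widetilde S$ with the factors $\delta_i,\delta_j'$ inserted. Let $\widetilde S_0$ have the law of $\widetilde S$ when both densities equal $\bar f$. Define
$$v(t)=\lambda\int_{-1}^1\bar f(t-hy)\,dy,\qquad\mu(t)=E\widetilde S(t)=ab\lambda\int K(y)\Delta(t-hy)\,dy,$$
and define $\bar\mu$ like $\mu$, with $|\Delta|$ in place of $\Delta$. By $(\mathcal F)$,
$$|\mu|\le\bar\mu\le Cv\le C\lambda,\qquad\int v^s\le C\lambda^s\quad\text{for }s\ge\min(1,p/2). \tag{4}$$
The variable $\widetilde S(t)$ is compound Poisson, with bounded jumps and intensity at most $v(t)$. The inequalities of Jensen and Rosenthal give
$$E|\widetilde S(t)-\mu(t)|^s\le C\big(v^{s/2}+v\,1_{\{s>2\}}\big),\qquad s>0. \tag{5}$$
Values of $\widetilde S$ at points more than $2h$ apart are independent, and $\operatorname{Var}|\widetilde S|^p\le E(|\widetilde S|^p-|\mu|^p)^2$. Hence, for any Borel set $J$,
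$$\operatorname{Var}\int_J|\widetilde S|^p\le Ch\int_J\big(v+v^p+v|\mu|^{2p-2}\big). \tag{6}$$
Both (5) and (6) hold for $\widetilde S^*$ and $\widetilde S_0$ with $\mu=0$. We also use the identity
$$|w|^p=c_p\int_0^\infty\big(\cos uw-1+\tfrac12u^2w^2\,1_{\{p>2\}}\big)u^{-1-p}du,\qquad0<p<4,\ p\ne2, \tag{7}$$
which follows by scaling. Here $c_p<0$ for $p<2$ and $c_p>0$ for $p>2$.

The next three lemmas are proved in the Appendix.

**Lemma 1** *Put $e_n=(\lambda h)^{1/2}+(\lambda h)^{p/2}\|\bar f\|_p^p$. There are couplings under which $\|S-\widetilde S\|_p^p$, $\|S^*-\widetilde S^*\|_p^p$ and $\|S^\pi-\widetilde S_0\|_p^p$ are $O_P(e_n)$.*

**Lemma 2** *For any densities and sample sizes, the laws of the pooled order statistics under $(f_1,f_2)$ and under $(\bar f,\bar f)$ are within total variation distance $\frac32\|\Delta\|_1$.*

**Lemma 3** *Fix positive $a\ne b$ with $a+b=1$, and let $1\le p\le3$, $p\ne2$. For $z\ge0$ and $|\theta|<a\wedge b$, let $W_{z,\theta}=a\sum K(x_i)-b\sum K(y_j)$, where $\{x_i\}$ and $\{y_j\}$ are independent Poisson processes on $[-1,1]$ with intensities $z(b+\theta)$ and $z(a-\theta)$. Let $W^*_{z,\theta}$ be the same sum with the factors $\delta_i,\delta_j'$ inserted, and put*
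$$\Psi_\kappa(z,\theta)=E|W_{z,\theta}|^p-\kappa E|W^*_{z,\theta}|^p .$$
*Then, for $\kappa=0,1$, the function $g_\kappa(z)=z^{-1}\partial_\theta\Psi_\kappa(z,0)$ exists and is not constant on $(0,\infty)$.*

*The construction.* Apply Lemma 3 with the limits of $a$ and $b$, and choose $z_1,z_2>0$ with $g_\kappa(z_1)\ne g_\kappa(z_2)$. Let $\zeta\ge0$ be smooth, compactly supported and equal to $z_j$ on an interval $J_j$, $j=1,2$. Let $\chi_j$ be a smooth density supported in $J_j$, and put $\chi=\theta(\chi_1/z_1-\chi_2/z_2)$. Then $\int\zeta\chi=0$, and as $\theta\to0$,
$$G:=\int\{\Psi_\kappa(\zeta,0)-\Psi_\kappa(\zeta,\chi)\}=\theta\{g_\kappa(z_2)-g_\kappa(z_1)\}+o(\theta).$$
Fix a small $\theta$ for which $G>0$.

Put $\gamma=\min(p,2)/2$ and $\Lambda=\lambda^\gamma$, so that $r_1(p)=2(p-\gamma)/(3p-\gamma)$. Choose $\varepsilon$ with $\varepsilon/\varepsilon_n\to\infty$ and $n^{r_1(p)}\varepsilon\to0$, and put $\ell=\sqrt\varepsilon$. Let $\varphi$ be a fixed smooth even density that is positive exactly on $(-1,1)$, and let $\beta>0$ be small. We build $\bar f$ and $\Delta$ from three pieces, translated so that their supports are at least 4 apart:
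$$\begin{array}{lll}\text{body:}&\bar f=M\varphi(t)\ \text{ if }p<2,\quad\bar f=M\lambda^{-1}\varphi(t/\lambda)\ \text{ if }p>2,&\Delta=0;\\[2pt] \text{ripple:}&\bar f=\varepsilon\varphi(t),&\Delta=\varepsilon\varphi(t)\sin(t/\ell);\\[2pt] \text{mask:}&\bar f=\lambda^{-1}\zeta\big(t/(\beta\Lambda)\big),&\Delta=(ab\lambda)^{-1}(\zeta\chi)\big(t/(\beta\Lambda)\big).\end{array}$$
The constant $M$ makes the total mass one. The ripple will provide the separation, and the mask will lower the statistic.

For small $\beta$ and large $n$, $f_1=\bar f+a\Delta$ and $f_2=\bar f-b\Delta$ are densities. The body and the ripple contribute to the three quantities in $(\mathcal F)$ at most a constant depending on $p$, and the mask contributes at most $C\beta+o(1)$. Thus $f_1,f_2,\bar f\in\mathcal F_p$. Moreover,
$$\|\Delta\|_p\ge c\varepsilon\ge\varepsilon_n,\qquad\|\Delta\|_1\le C\beta+o(1),$$
with $C$ independent of $\beta$. Write $P_1$ and $P_0$ for the laws under $(f_1,f_2)$ and $(\bar f,\bar f)$. We split $\|\widetilde S\|_p^p$ and $\|\widetilde S^*\|_p^p$ into integrals over the $h$-neighbourhoods of the three pieces.

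*The ripple.* Here $v\le C\lambda\varepsilon$. The primitive of $\Delta$ is $O(\varepsilon\ell)$ and $K$ has bounded variation, so integration by parts gives $|\mu|\le C\varepsilon\min(\lambda,N\ell)$. By (5), the expected contribution to either norm, under either law, is at most a constant times
$$\varepsilon^p\min(\lambda,N\ell)^p+(\lambda\varepsilon)^{p/2}+\lambda\varepsilon\,1_{\{p>2\}}. \tag{8}$$
The first term is at most $\Lambda N^{p-\gamma}\varepsilon^{(3p-\gamma)/2}=o(\Lambda)$. The second equals $\Lambda\varepsilon^{p/2}$ if $p<2$. If $p>2$ it is at most $C\Lambda n^{p/2-1-p/5}=o(\Lambda)$, since $\varepsilon\le n^{-2/5}$ and $p<3$. So (8) is $o(\Lambda)$.

*The body.* Its contributions have the same laws under $P_0$ and $P_1$. By (5) and (6), they have means $O(\Lambda)$ and variances $O(h\Lambda^2)$.

*The mask.* Here $v$ is bounded, so the variances are $O(h\Lambda)$. At $t=\beta\Lambda s$ we have $nhf_1=\zeta(s)(b+\chi(s))$ and $mhf_2=\zeta(s)(a-\chi(s))$. Under $P_1$, therefore, $\widetilde S(\beta\Lambda s)$ converges in law to $W_{\zeta(s),\chi(s)}$, with all moments bounded uniformly in $s$. The expected contribution is thus
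$$\beta\Lambda\int E|W_{\zeta(s),\chi(s)}|^pds+o(\Lambda).$$
The same holds for $\widetilde S^*$ with $W^*$, and under $P_0$ with $\chi=0$.

*Conclusion.* We have $e_n=o(\Lambda)$. This is clear for $p<2$. For $p>2$ it follows from $\|\bar f\|_p^p\le C(\lambda^{1-p}+\varepsilon^p)$ and the bound on (8). By Lemma 1, $T$ and $\|S^*\|_p^p$ are within $o_P(\Lambda)$ of $E\|\widetilde S\|_p^p$ and $E\|\widetilde S^*\|_p^p$, respectively. By Markov's inequality, $\widehat q$ is also within $o_P(\Lambda)$ of the latter. Hence there are constants $w_n$ such that
$$T-\kappa\widehat q=\begin{cases}w_n+o_P(\Lambda)&\text{under }P_0,\\ w_n-\beta G\Lambda+o_P(\Lambda)&\text{under }P_1.\end{cases}$$
For every pooled statistic $Q$, Lemma 2 now gives
$$\begin{aligned}P_1(\text{reject})&\le P_1(Q\le w_n-\beta G\Lambda/2)+o(1)\\&\le P_0(Q\le w_n-\beta G\Lambda/2)+C\beta+o(1)\le P_0(\text{reject})+C\beta+o(1).\end{aligned}$$
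Taking $\beta$ small proves (3).

If $\kappa=0$, Lemma 1 also gives $\|S^\pi\|_p^p=w_n+o_P(\Lambda)$ under $P_1$. The permutation quantile is then $w_n+o_P(\Lambda)$, so the power of the permutation test tends to zero. □

### PROOF OF THEOREM 3

When $m=n$, we have $Ee^{iu\widetilde S(t)}=e^{-A(u)+iB(u)}$ and $Ee^{iu\widetilde S_0(t)}=e^{-A(u)}$, where
$$A(u)=\lambda\int\Big(1-\cos\frac{uK(y)}2\Big)\bar f(t-hy)\,dy,\qquad B(u)=\frac\lambda2\int\sin\frac{uK(y)}2\,\Delta(t-hy)\,dy .$$
For $p<2$, (7) gives
$$E|\widetilde S(t)|^p-E|\widetilde S_0(t)|^p=|c_p|\int_0^\infty e^{-A(u)}(1-\cos B(u))\,u^{-1-p}du. \tag{9}$$
Canonne and Sun (2022) use characteristic functions in this way for discrete distributions and $p=1$.

Put $D=\lambda^{p/2}h^{1/2}$. The following lemma is proved in the Appendix.

**Lemma 4** *Let $m=n$, $p\le2$ and $f_1=f_2\le L$, and suppose that $f_1\ge c_0>0$ on an interval of length one. Then $P(|T-Q|\le\eta_nD)\to0$ for all pooled statistics $Q$ and all $\eta_n\to0$.*

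Choose $\varepsilon$ with $\varepsilon/\varepsilon_n\to\infty$ and $n^{r_2(p)}\varepsilon\to0$. Put $\ell=\sqrt\varepsilon$ and $M=\varepsilon^{2-p}$, and fix $\theta\in(0,1)$. Use two pieces, at least 4 apart: a body with $\bar f=(1-M)\varphi$ and $\Delta=0$, and a tail with
$$\bar f(t)=\varepsilon^2\varphi(\varepsilon^pt),\qquad\Delta(t)=\theta\bar f(t)\sin(t/\ell).$$
The tail has mass $M\to0$ and length $2\varepsilon^{-p}$. Direct calculation gives $f_1,f_2,\bar f\in\mathcal F_p$ and $\|\Delta\|_p\ge c\theta\varepsilon\ge\varepsilon_n$ for large $n$. Write $T=T_{\rm body}+T_{\rm tail}$.

*The tail contribution is nearly the same under both laws.* By (14) in the Appendix, the tail observations are within total variation distance $2M$ of their Poisson versions, so we may work with the latter. Put $\ell'=\min(h,\ell)$. The primitive of $\Delta$ is $O(\varepsilon^2\ell)$, and $\sin(uK/2)$ has variation $O(u)$. Together with $|\sin w|\le\min(1,|w|)$, this gives
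$$|B(u)|\le CN\varepsilon^2\min(h,u\ell').$$
By (9), the two expectations of $T_{\rm tail}$ differ by at most $CN^2\varepsilon^{4-p}\ell'^ph^{2-p}$. Dividing by $D$ gives
$$CN^{2-p/2}\varepsilon^{4-p}\ell'^ph^{3(1-p)/2}\le CN^{2-p/2}\varepsilon^{4-p}\ell^{(3-p)/2}=CN^{(4-p)/2}\varepsilon^{(19-5p)/4}\to0 .$$
Also $|\mu|\le CN\varepsilon^{5/2}\to0$, so (6) bounds both variances by $Ch(\lambda M+\lambda^p\varepsilon^p)=o(D^2)$. Thus there are constants $w_n$ and $\eta_n\to0$ such that
$$P_i(|T_{\rm tail}-w_n|\le\eta_nD)\to1,\qquad i=0,1. \tag{10}$$

*The two laws of $(T_{\rm body},Q)$ are within total variation distance $2\theta$.* The labelled body observations and the numbers $n',m'$ of tail observations have the same joint law under $P_0$ and $P_1$. Condition on them, and suppose that $k=n'+m'\ge1$. Let $u_0$ be the normalised tail part of $\bar f$.

By Lemma 2, the pooled tail sample under $P_1$ is within $3\theta/2$ of an ordered iid sample from
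$$u_0(t)\Big\{1+\frac{\theta(n'-m')}{2k}\sin(t/\ell)\Big\}.$$
By Pinsker's inequality, this is within $\theta|n'-m'|/(2\sqrt k)$ of an ordered iid sample from $u_0$. Given $k$, the number $n'$ is hypergeometric and $E\{(n'-m')^2\mid k\}\le k$. The claim follows.

Using (10), this claim, (10) again and Lemma 4, we obtain
$$\begin{aligned}P_1(T\ge Q)&\le P_1(T_{\rm body}+w_n+\eta_nD\ge Q)+o(1)\\&\le P_0(T\ge Q-2\eta_nD)+2\theta+o(1)\le P_0(T>Q)+2\theta+o(1).\end{aligned}$$
Take $\theta\le\eta/2$. □

### PROOF OF THEOREM 4

The permutation test has level $\alpha$ by exchangeability. Let $r$ be the exponent in question and $h=n^{-r/2}$. Consider any sequence of pairs in $\mathcal F_p$ with $\|\Delta\|_p/h^2\to\infty$. By Markov's inequality, it suffices to find constants $t_n$ with
$$P(\|S^\pi\|_p^p>t_n)\to0\qquad\text{and}\qquad P(T>t_n)\to1 .$$

Taylor's formula gives $\|\mu-ab\lambda\Delta\|_p\le ab\lambda Lh^2$. Put $x=\|\mu\|_p/\sqrt\lambda$. Then, for large $n$,
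$$\|\bar\mu\|_p\le ab\lambda\|\Delta\|_p\le2\|\mu\|_p,\qquad\text{and}\qquad x^2/(nh^5)\to\infty. \tag{11}$$
Since $\lambda h\ge1$, the coupling errors in Lemma 1 have $L_p$ norm $O_P(\sqrt{\lambda h})$. By (4) and (5), $\|\widetilde S-\mu\|_p$ and $\|\widetilde S_0\|_p$ are $O_P(\sqrt\lambda)$. If $x\to\infty$, the triangle inequality finishes the proof. This covers the case $r=2/5$.

Passing to subsequences, we may now assume that $x$ is bounded. Then $T$ and $\|S^\pi\|_p^p$ differ from their Poisson versions by $O_P(D)$, where again $D=\lambda^{p/2}h^{1/2}$. Since $r\le r_2(p)$, we have $(nh^5)^{\bar p}\ge h$. So (11) gives $D=o(x^{\bar p}\lambda^{p/2})$.

Next consider (6). We have $h\int(v+v^p)\le CD^2$. For $p\le2$, Hölder's inequality gives
$$h\int v|\mu|^{2p-2}\le h\|v\|_{p/(2-p)}\|\mu\|_p^{2p-2}\le CD^2 .$$
For $p>2$, the bound $\|\mu\|_\infty\le C\lambda h^{-1/p}\|\Delta\|_p$ gives
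$$h\int v|\mu|^{2p-2}\le Ch^{2/p}x^{2p-2}\lambda^p=o(x^{2p}\lambda^p).$$
All fluctuations are therefore $o_P(x^{\bar p}\lambda^{p/2})$, and it remains to prove that
$$\Gamma:=E\|\widetilde S\|_p^p-E\|\widetilde S_0\|_p^p\ge c\,x^{\bar p}\lambda^{p/2}. \tag{12}$$
Put $H=\sqrt v+|\mu|$, so that $\|H\|_p\le C\sqrt\lambda$. The variances $\sigma^2(t)$ and $\sigma_0^2(t)$ of $\widetilde S(t)$ and $\widetilde S_0(t)$ are at most $Cv$, and
$$\sigma^2(t)-\sigma_0^2(t)=(a-b)ab\lambda\int K^2(y)\Delta(t-hy)\,dy. \tag{13}$$

*Case 1: $p=2$.* The right side of (13) integrates to zero, so $\Gamma=\|\mu\|_2^2$.

*Case 2: $m=n$ and $p<2$.* Let $\mathcal E=\{t:\bar\mu\le4|\mu|,\ v\ge c_1x^2\}$. By (11), the set $\{\bar\mu>4|\mu|\}$ carries at most half of $\int|\mu|^p$. By (4), the set $\{v<c_1x^2\}$ carries at most $C(c_1x^2\lambda)^{p/2}$. For small $c_1$, therefore, $\int_{\mathcal E}|\mu|^p\ge x^p\lambda^{p/2}/4$.

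On $\mathcal E$ we have $A(u)\le Cvu^2$, $|B(u)-u\mu|\le Cu^3|\mu|$ and $1+H\le CH/x$. The integrand in (9) is non-negative. Keeping only $t\in\mathcal E$ and $u\le c/(1+H)$, we find
$$\Gamma\ge c\int_{\mathcal E}\mu^2(1+H)^{p-2}\ge c\,x^{2-p}\int_{\mathcal E}\mu^2H^{p-2}.$$
By Hölder's inequality,
$$\int_{\mathcal E}|\mu|^p\le\Big(\int_{\mathcal E}\mu^2H^{p-2}\Big)^{p/2}\Big(\int H^p\Big)^{1-p/2}.$$
Hence $\int_{\mathcal E}\mu^2H^{p-2}\ge cx^2\lambda^{p/2}$, which proves (12).

*Case 3: $m=n$, $2<p<p^*$ and $K$ uniform.* Now $B(u)=4\mu\sin(u/4)$, so $1-\cos B\le\min(2,u^2\mu^2/2)$. By (7) and (13),
$$E|\widetilde S|^p-E|\widetilde S_0|^p=c_p\int_0^\infty\Big\{\frac{u^2\mu^2}2-e^{-A}(1-\cos B)\Big\}\frac{du}{u^{1+p}}\ge c_p\int_0^\infty\Big(\frac{u^2\mu^2}2-2\Big)_+\frac{du}{u^{1+p}}=c|\mu|^p .$$

*Case 4: $p>2$ and $r=r_1(p)$.* This covers all remaining cases. Fix $t$, put $\psi(w)=|w|^p$, and let $Z$ be standard normal. The Lévy measure $\Pi$ of $\widetilde S(t)$ has bounded support and mass at most $v$. For $0\le s\le1$, let $U_s$ be the sum of $\mu+\sqrt{1-s}\,\sigma Z$ and an independent centred compound Poisson variable with Lévy measure $s\Pi$. Then
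$$\frac d{ds}E\psi(U_s)=\int E\big\{\psi(U_s+y)-\psi(U_s)-y\psi'(U_s)-\tfrac12y^2\psi''(U_s)\big\}\Pi(dy).$$
The expression in braces is bounded in absolute value by $C(1+|U_s|)^{(p-3)_+}$. Therefore
$$\big|E|\widetilde S|^p-E|\mu+\sigma Z|^p\big|\le Cv(1+H)^{(p-3)_+}.$$
The same bound holds for $\widetilde S_0$ and $\sigma_0Z$. By (4) and Hölder's inequality, its integral is at most $C(\lambda+\lambda^{(p-1)/2})$.

Clarkson's inequality and the symmetry of $Z$ give $E|\mu+\sigma Z|^p\ge|\mu|^p+\sigma^pE|Z|^p$. By (13) and Young's inequality, for any $\tau>0$,
$$|\sigma^p-\sigma_0^p|\le C\bar\mu v^{p/2-1}\le\tau\bar\mu^p+C_\tau\big(v+v^{(p-1)/2}1_{\{v>1\}}\big).$$
Taking $\tau$ small and using (11), we get
$$\Gamma\ge\tfrac12x^p\lambda^{p/2}-C\lambda-C\lambda^{(p-1)/2}.$$
Here $\lambda^{(p-1)/2}\le D$. Also $r\le(2p-2)/(3p-1)$ means that $(nh^5)^{p/2}\ge(nh)^{1-p/2}$, so $\lambda=o(x^p\lambda^{p/2})$ by (11). This proves (12). □

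## Appendix

### PROOF OF LEMMA 1

Consider at most $R\sqrt N$ independent observations with densities at most $C\bar f$, and let $\xi(t)$ count those within $h$ of $t$. Then $E\xi\le CRN^{-1/2}v$ and $E\xi^p\le C\{E\xi+(E\xi)^p\}$, so $E\int\xi^p\le C_Re_n$.

Draw the Poisson sample sizes independently of two infinite iid sequences of observations. They differ from $n$ and $m$ by $O_P(\sqrt N)$, and conditioning on them proves the first bound.

By Minkowski's inequality the argument also applies with the factors $\delta_i,\delta_j'$ inserted. The terms containing $\bar\delta$ and $\bar\delta'$ have $p$-th power of the norm $O_P(N^{-p/2}\int(v+v^p))=O_P(e_n)$. This proves the second bound.

A random permutation divides the observations into four groups, according to their old and new samples. The group sizes are independent of the observations and lie within $O_P(\sqrt N)$ of $bn,bm,an,am$. Replace them by independent Poisson variables with these means. The new samples become independent Poisson processes with intensities $n\bar f$ and $m\bar f$, which proves the third bound. □

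### PROOF OF LEMMA 2

We use the bound of Barbour and Hall (1984),
$$d_{TV}\big(\mathrm{Bin}(k,s),\mathrm{Poisson}(ks)\big)\le s. \tag{14}$$
With $s=\|\Delta\|_1/2$, write $f_i=(1-s)u_0+su_i$ for densities $u_0,u_1,u_2$. Given the numbers of draws from $u_1$ and $u_2$, the pooled order statistics have the same law under both hypotheses.

Under $(f_1,f_2)$ these numbers are independent binomials, within $2s$ of independent Poisson variables with means $ns$ and $ms$. Under $(\bar f,\bar f)$ they arise by splitting a $\mathrm{Bin}(N,s)$ variable with probabilities $b$ and $a$, so they are within $s$ of the same Poisson pair. □

### PROOF OF LEMMA 3

Put $d=b-a$, $k_j=\int K^j$ and $\omega=abk_2/2$. We have $Ee^{iuW_{z,\theta}}=\exp\{z\Phi(u)+z\theta\Theta(u)\}$, where
$$\Phi(u)=\int_{-1}^1\big(be^{iuaK}+ae^{-iubK}-1\big),\qquad\Theta(u)=\int_{-1}^1\big(e^{iuaK}-e^{-iubK}\big).$$
As $u\to0$,
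$$\Phi=-\omega u^2+\tfrac i6abd\,k_3u^3+O(u^4),\qquad\operatorname{Re}\Theta=\tfrac12d\,k_2u^2+O(u^4),\qquad\operatorname{Im}\Theta=u+O(u^3).$$
Also $\partial_\theta EW_{z,\theta}^2=-zd\,k_2$ at $\theta=0$. Take expectations in (7) and differentiate in $\theta$. This is allowed because, uniformly for small $\theta$, the derivative of the bracket is $O(u^2\wedge1)$ for $p<2$ and $O(u^4\wedge u^2)$ for $p>2$. We obtain
$$g_0(z)=c_p\int_0^\infty\Big\{\operatorname{Re}\big(e^{z\Phi(u)}\Theta(u)\big)-\tfrac12d\,k_2u^21_{\{p>2\}}\Big\}u^{-1-p}du. \tag{15}$$

Let $z\to\infty$, and fix a small $u_1>0$. The Cauchy–Schwarz inequality gives $|\Theta|^2\le-C\operatorname{Re}\Phi$. Thus $\sqrt z\,|e^{z\Phi}\Theta|$ is bounded and tends to zero at every $u$. The part of (15) that comes from $e^{z\Phi}\Theta$ on $u>u_1$ is therefore $o(z^{-1/2})=o(z^{p/2-1})$.

In the rest of (15), substitute $u=y/\sqrt z$. For $u\le u_1$,
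$$z\operatorname{Re}(e^{z\Phi}\Theta)\to d\,e^{-\omega y^2}\big(\tfrac12k_2y^2-\tfrac16abk_3y^4\big).$$
The left side is bounded in absolute value by $C(y^2+y^4)e^{-cy^2}$. For $y\le1$ it equals $\frac12d\,k_2y^2+O(y^4)$, uniformly in large $z$. By dominated convergence,
$$z^{1-p/2}g_0(z)\to-c_pd\,(G_1+G_2), \tag{16}$$
where
$$G_1=\frac{k_2}2\int_0^\infty\big(1_{\{p>2\}}-e^{-\omega y^2}\big)y^{1-p}dy,\qquad G_2=\frac{abk_3}6\int_0^\infty e^{-\omega y^2}y^{3-p}dy>0 .$$
If $p>2$, then $G_1>0$ and $g_0$ is unbounded. If $p<2$, then $g_0(z)\to0$ as $z\to\infty$, while (15) and (7) give $g_0(0+)=(a^p-b^p)\int K^p\ne0$. In both cases $g_0$ is not constant.

For $W^*$, replace $\Phi(u)$ and $\Theta(u)$ by $E\Phi(u\delta_1)$ and $E\Theta(u\delta_1)$. The real parts keep their leading terms, both imaginary parts are $O(u^3)$, and all the bounds above remain valid. So (16) holds for $W^*$ without the term $G_2$. Subtracting gives
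$$z^{1-p/2}g_1(z)\to-c_pd\,G_2\ne0,$$
whatever the law of the weights. Since $p\ne2$, $g_1$ is not constant. □

### PROOF OF LEMMA 4

We use the Kolmogorov–Rogozin inequality (Rogozin (1961)). If independent random variables give probability at most $1-\pi_j$ to every closed interval of length $l$, then their sum gives probability at most $C(\sum_j\pi_j)^{-1/2}$ to every such interval.

Place $k=\lfloor1/(6h)\rfloor$ disjoint blocks $[t_j,t_j+6h)$ in the given interval, and put $s=\lfloor c_0\lambda/2\rfloor$. If both windows $[t_j+h,t_j+2h]$ and $[t_j+4h,t_j+5h]$ contain at least $s$ pooled observations, pair the $s$ smallest in the first, in order, with the $s$ smallest in the second. Call a pair *mixed* if it consists of one $X$ and one $Y$, and let $s_j$ be the number of mixed pairs in block $j$. Given the pooled sample, the labels are uniformly arranged. Chebyshev's inequality, applied to the window counts and then to $s_j$, gives $P(s_j\ge s/4)\to1$ uniformly in $j$.

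Let $\mathcal G$ be generated by the pooled order statistics, the random numbers in $Q$, the set of mixed pairs, and the labels of all other observations. Given $\mathcal G$, the orientations of the mixed pairs are independent fair signs. The integrals $T_j$ of $|S|^p$ over the blocks are then independent, and $T-\sum T_j-Q$ is fixed.

Put $l=h\lambda^{p/2}$. Since $ES^2(t)\le C\lambda$, we have $ET_j\le Cl$. Call block $j$ *good* if $s_j\ge s/4$ and $E(T_j\mid\mathcal G)\le Rl$. By Markov's inequality, at least $k/2$ blocks are good with probability at least $1-C/R-o(1)$.

For a good block, $P(T_j\le2Rl\mid\mathcal G)\ge1/2$. On the other hand,
$$T_j\ge(3h)^{1-p}\Big|\int_{t_j}^{t_j+3h}S\Big|^p,$$
and this integral is a $\mathcal G$-measurable term plus $h/2$ times a sum of $s_j\ge c\lambda$ fair signs. By symmetry and the central limit theorem, $P(T_j>(2R+2)l\mid\mathcal G)\ge c_R$ for some $c_R\in(0,1/2)$ and all large $n$. So we may take $\pi_j=c_R$ for good blocks.

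An interval of length $2\eta_nD$ is covered by at most $1+2\eta_nh^{-1/2}$ intervals of length $l$. Hence
$$P(|T-Q|\le\eta_nD)\le C/R+C_R(\sqrt h+\eta_n)+o(1).$$
Let $n\to\infty$ and then $R\to\infty$. □

### PROOF OF THEOREM 1

*Lower bound.* We use Ingster's method. Divide $[-\frac12,\frac12]$ into $k$ cells of length $\ell=1/k$ with left ends $t_j$, where $\ell^2/\varepsilon_n\to\infty$ and $n^{r_0(p)}\ell^2\to0$. Put $\tau=1$ if $p\le2$ and $\tau=\sqrt\ell$ if $p>2$. Let $\xi_j$ be iid, equal to $\pm1$ with probability $\tau/2$ each and to 0 otherwise. Fix a smooth $\psi\ne0$ supported in $[0,1]$ with $\int\psi=0$, and take
$$f_2=\varphi,\qquad f_1(t)=\varphi(t)+\ell^2\tau^{-1/p}\sum_j\xi_j\psi\big((t-t_j)/\ell\big).$$
With probability tending to one, $k\tau/2\le\sum|\xi_j|\le2k\tau$, and then $(f_1,f_2)\in\mathcal A(\varepsilon_n)$. Under $(\varphi,\varphi)$, the likelihood ratio of the mixture has second moment at most
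$$\big[1+\tau^2\{\cosh(Cn\ell^5\tau^{-2/p})-1\}\big]^k .$$
This tends to 1, because $n^2\ell^9\to0$ for $p\le2$ and $n\ell^{5-1/p}\to0$ for $p>2$. The lower bound follows.

*Upper bound.* For $p\ge2$, discard observations so that $m=n$ and apply Theorem 4(ii). For $p<2$ we reweight the quadratic statistic of Chan et al. (2014) by an independent pilot sample, in the spirit of Diakonikolas and Kane (2016).

Put $\nu=(m\wedge n)/4$, $h=n^{-2/9}$ and, in this proof, $\lambda=\nu h$. From each sample take two disjoint subsamples of independent Poisson$(\nu)$ sizes. Accept $H_0$ if there are too few observations, an event of probability $o(1)$. Divide $\mathbb R$ into cells of length $h$, and let $U_j,U_j'$ and $V_j,V_j'$ be the cell counts of the $X$- and $Y$-subsamples. Define
$$w_j=(1+U_j'+V_j')^{p/4-1},\qquad R=\sum_jw_j\{(U_j-V_j)^2-U_j-V_j\}.$$
Put $\mu_j=E(U_j-V_j)$ and $v_j=E(U_j+V_j)$. By $(\mathcal F)$, $\sum v_j^s\le C\lambda^s/h$ for $s\ge p/2$.

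Given the $w_j$, the statistic $R$ has mean $\Gamma=\sum w_j\mu_j^2$ and variance
$$\sum w_j^2(2v_j^2+4v_j\mu_j^2)\le2\Sigma^2+4\Sigma\Gamma,\qquad\text{where }\Sigma^2=\sum w_j^2v_j^2 .$$
Since $E(1+U_j'+V_j')^{-2}\le2v_j^{-2}$, Jensen's inequality gives $E\Sigma^2\le2\sum v_j^{p/2}\le C_1s_n^2$, where $s_n=\lambda^{p/4}h^{-1/2}$. The test that rejects when $R>(2C_1/\alpha)^{1/2}s_n$ thus has level $\alpha$. It remains to show that $\Gamma/s_n\to\infty$ in probability when $\|\Delta\|_p/h^2\to\infty$.

By the Landau–Kolmogorov inequality, replacing $\Delta$ by its cell averages causes an $L_p$ error of at most
$$h\|\Delta'\|_p\le2h(\|\Delta\|_p\|\Delta''\|_p)^{1/2}=o(\|\Delta\|_p).$$
Hence $\sum|\mu_j|^p=x^p\lambda^{p/2}/h$ with $x/h^{1/4}\to\infty$. Let $\mathcal E=\{j:v_j\ge\lambda^{-1/2}\}$. The other cells contribute at most $C\lambda^{p/4}/h$ to this sum, which is negligible because $x\lambda^{1/4}\to\infty$. Also $|\mathcal E|\le C\lambda^{3p/4}/h$. With $s=(1-p/4)p/(2-p)\ge3p/4$, it follows that
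$$E\sum_{\mathcal E}w_j^{-p/(2-p)}\le C\sum_{\mathcal E}(1+v_j^s)\le C\lambda^s/h .$$
Hölder's inequality gives
$$\sum_{\mathcal E}|\mu_j|^p\le\Gamma^{p/2}\Big(\sum_{\mathcal E}w_j^{-p/(2-p)}\Big)^{1-p/2},$$
so $x^2\lambda^{p/4}/(h\Gamma)=O_P(1)$. Therefore $s_n/\Gamma=O_P(h^{1/2}/x^2)=o_P(1)$. □
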